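# The Price of an Unknown Covariance in Transfer Learning for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much any algorithm can gain by fine-tuning a pretrained linear model when the covariance of the target data is unknown. There are $n$ target samples in dimension $d\approx\kappa n$, and the error of the pretrained model is white in the geometry of the data. Ghane, Akhtiamov and Hassibi showed that stochastic gradient descent (SGD) then removes at most a fraction $1/\kappa$ of this error, and that scalar covariances are its best case. We construct a family of covariances, with condition number independent of the dimension, on which no algorithm gains more than order $1/\kappa^2$. The construction gives the exact asymptotic minimax error, in closed form, for regression and for binary classification. It also gives the exact value of unlabeled target data in regression. Both closed forms are attained by averaging least-squares fits in which most of the weights stay frozen. In regression this guarantee is universal: it holds for every covariance and does not require Gaussian data.

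## 1 Introduction

A pretrained model is usually adapted to a new task with far fewer examples than it has parameters. The same shortage of examples prevents the learner from estimating the covariance of the new inputs. A theory of fine-tuning should therefore say what can be guaranteed without knowing this covariance.

Ghane, Akhtiamov and Hassibi (2024), henceforth GAH, analyze fine-tuning by SGD when $d/n\to\kappa>1$. In their regression model the inputs have covariance $R$ and the label noise has variance $\sigma^2$. The pretrained weights $w_0$ differ from the truth $w_*$ by a white perturbation: $R^{1/2}(w_*-w_0)$ is isotropic, with mean squared length $e_a$. Their Theorem 3 states that the error after fine-tuning satisfies

$$e_p\ \ge\ \frac{\sigma^2}{\kappa-1}+\Big(1-\frac1\kappa\Big)e_a, \tag{1}$$

with equality exactly for scalar covariances. A learner who knows $R$ can whiten the data and always attain (1). Can a better mirror, a regularizer, or some other method recover a comparable gain when $R$ is unknown?

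We show that none can. The smallest error that can be guaranteed for all covariances is

$$e_*=\frac{2e_a/\kappa}{\log\dfrac{\sigma^2+e_a(1+1/\kappa)}{\sigma^2+e_a(1-1/\kappa)}}-\sigma^2
= e_a-\frac{e_a^2}{3(e_a+\sigma^2)\,\kappa^2}+O(\kappa^{-4}). \tag{2}$$

The gain is thus quadratic in the number of target samples, whereas it is linear when $R$ is known. With $d=2n$ and little noise, (1) removes half of the pretrained error, while (2) removes $9\%$.

### 1.1 Related Works

GAH build on the Gaussian analysis of transfer in linear regression by Dar, LeJeune and Baraniuk (2021). Mousavi Kalan et al. (2020) prove minimax lower bounds for transfer learning that hold up to constants and treat the covariances as given.

For a known covariance, Dicker (2016) shows that ridge regression is asymptotically minimax over spheres. Oravkin and Rebeschini (2021) and Ayme and Loureiro (2025) identify optimal interpolators and optimal linear rules for a given input distribution and signal geometry. For an arbitrary covariance and $d<n$, Dicker (2013) finds the optimal predictor among those that commute with all linear changes of variables. Mourtada (2022) computes the minimax risk over unrestricted signals, which is infinite for $d>n$.

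In classification, Bickel and Levina (2004) show that Fisher's rule fails when $d/n\to\infty$. Minsker, Ndaoud and Shen (2021) give minimax bounds for an unknown covariance in terms of the Euclidean distance between the means. We know of no earlier work that determines (2), its order $\kappa^{-2}$, or its analogue for classification.

Two older ideas enter our proofs. The first is the use of triangular changes of variables, due to James and Stein (1961) in covariance estimation. The weights $N+d-2j+1$ in Appendix C appear in their estimator. Gaussian priors on triangular factors are also standard (Daniels and Pourahmadi, 2002).

The second is the averaging of nested least-squares fits (Hansen, 2007; Hansen and Racine, 2012). The risk of one such fit goes back to Breiman and Freedman (1983). The cross terms between fits were computed by LeJeune, Javadi and Baraniuk (2020) for Gaussian inputs, and by Ando and Komaki (2023) for inputs with independent entries. Bellec et al. (2025) estimate such terms from residuals. We extend the formula for nested fits to dependent coordinates and general labels, and we prove that the resulting average is minimax among all algorithms.

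### 1.2 Outline of the Paper

Section 2 sets up the problem and lists the contributions. Section 3 presents the hard covariances and the matching algorithm. Section 4 derives the minimax errors for regression and classification, Section 5 evaluates them, and Section 6 concludes. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Notations and definitions

Throughout, $d/n\to\kappa>1$, and "w.h.p." means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a matrix $A$, the $j$th column is $A^j$, the first $k$ columns form $A_{\le k}$, and the leading $k\times k$ corner is $A_{[k]}$. For a projection $P$ we put $P^\perp=I-P$. The standard Gaussian tail is $Q$.

**Definition 1.** A random vector $x\in\mathbb R^d$ with $R=\mathbb Exx^T\succ0$ is *admissible* if $\tilde x=R^{-1/2}x$ satisfies, as $d\to\infty$,

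$$\sup_{\|u\|=1}\mathbb E(u^T\tilde x)^4=O(1),\qquad \sup_{\|A\|\le1}\operatorname{Var}(\tilde x^TA\tilde x/d)\to0 .$$

A centered row of a block-regular matrix (GAH, Definition 2) is admissible whenever its covariance is at least a constant multiple of $I/d$.

### 2.2 The Setting

A *fine-tuning rule* is any measurable, possibly randomized, map from the pretrained vector, the target data and a test input to a predicted label. It need not be linear, interpolating or efficient. It may use the scalar parameters of the problem, but it is not given the covariance.

Let $\mathcal R_L=\{R: L^{-1}I\preceq R\preceq LI\}$, and let $\mathcal R_\infty$ be the set of all positive definite matrices. Our lower bounds use Gaussian data with covariance in $\mathcal R_L$, where $L$ does not grow with $d$. Our upper bounds hold on all of $\mathcal R_\infty$.

### 2.3 Our Contributions

**Linear regression.** We prove that (2) is the exact minimax error. We also find the minimax error when unlabeled target inputs are available.

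**Binary classification.** We give the exact minimax error for two Gaussian classes with an unknown common covariance. The gain over the pretrained classifier is again of order $\kappa^{-2}$.

**One universal algorithm.** A single method attains both closed forms without knowing any parameter of the problem. Its limiting squared error is the same for all admissible inputs.

## 3 Main Results

We begin with the construction. The features are generated in blocks. Each block consists of fresh noise plus a large random linear combination of the earlier features.

**Definition 2.** Fix an integer $J\ge2$ and a number $K\ge1$. Put $k_p=\lfloor pd/J\rfloor$ and $\tau_p=K^p/d$. For $0\le p<J$, *block $p$* is the set $\{k_p+1,\dots,k_{p+1}\}$. Let $\beta\in\mathbb R^{d\times d}$ have independent entries, with $\beta_{ij}\sim\mathcal N(0,\tau_p)$ if $j$ is in block $p$ and $i\le k_p$, and $\beta_{ij}=0$ otherwise. Set

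$$B=I-\beta,\qquad R=(BB^T)^{-1}.$$

For a data matrix $X\in\mathbb R^{N\times d}$, let $P_k$ be the projection onto the column space of $X_{\le k}$, with $P_0=0$. Define

$$G_p=(I+\tau_pX_{\le k_p}X_{\le k_p}^T)^{-1},\qquad k_p'=\min\{k_p,\lfloor(1-1/J)N\rfloor\}.$$

The inequality $G_p\succeq P_{k_p}^\perp$ always holds. Our first theorem nearly reverses it.

**Theorem 1.** *Let $N/d\to\gamma\in(0,\infty)$ and $K=\max\{1,200J^3/\gamma\}$. Let $X=(Z+y\theta^T)B^{-1}$, where $Z$ has i.i.d. $\mathcal N(0,1)$ entries, $y\in\{\pm1\}^N$, $\theta\in\mathbb R^d$, and $B$, $Z$, $(y,\theta)$ are independent. There is $L=L(J,\gamma)$ such that, w.h.p., $R\in\mathcal R_L$ and*

$$G_p\preceq P_{k'_p}^\perp+J^{-1}I\qquad\text{for all }0\le p<J .$$

**Remark 1.** When $\theta=0$, the matrix $I-G_p$ is the posterior covariance, given $X$, of a whitened column $Z^j$ in block $p$. The theorem says that the data reveal almost nothing about the part of this column lying in the span of the earlier ones.

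We turn to the algorithm. No model is imposed on the labels.

**Assumptions 1.**

1. The samples $(x_i,y_i)_{i\le n}$ are i.i.d. copies of $(x,y)$, where $x$ is admissible and $\mathbb Ey^4=O(1)$.
2. An integer $q\ge2$ is fixed and $s_i=i/q$. The subspaces $V_0\subset\dots\subset V_{q-1}$ are deterministic, with $\dim V_0\le1$ and $\dim V_i=\lfloor s_in\rfloor$ for $i\ge1$.
3. We have $\min_{w\in V_i}\mathbb E(y-x^Tw)^2\to v(s_i)$ for a nonincreasing $C^1$ function $v:[0,1]\to(0,\infty)$.

Let $\hat w_i$ be the least-squares fit over $V_i$ and let $r_i\in\mathbb R^n$ be its residual vector. The *nested average* is

$$\hat w=\sum_i\hat\pi_i\hat w_i,\qquad \hat\pi=\arg\min_{\sum_i\pi_i=1}\pi^T\hat F\pi,\qquad \hat F_{ij}=\frac{r_i^Tr_j}{n(1-s_i)(1-s_j)} .$$

**Theorem 2.** *Under Assumptions 1, the test error $\mathbb E_{x,y}(y-x^T\hat w)^2$ converges in probability to a number $H_q(v)$ that depends only on $q$ and $v$. Moreover,*

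$$\lim_{q\to\infty}H_q(v)=\left(\int_0^1\frac{ds}{v(s)-(1-s)v'(s)}\right)^{-1}. \tag{3}$$

## 4 Applications: Transfer Learning

### 4.1 Regression

We use the model of GAH, with Gaussian noise and a Gaussian white perturbation. We also allow unlabeled data.

**Assumptions 2.**

1. The inputs are i.i.d. $\mathcal N(0,R)$. The labels are $y_i=x_i^Tw_*+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.
2. The pretrained vector is $w_0=w_*-R^{-1/2}\xi$, where $\xi\sim\mathcal N(0,\frac{e_a}dI)$ is independent of the data and $e_a>0$.
3. The learner has $n$ labeled and $m\ge0$ unlabeled samples, with $(n+m)/d\to\gamma<\infty$.

The minimax error is

$$\mathcal E_n(L)=\inf_{\hat y}\ \sup_{R\in\mathcal R_L,\ w_*\in\mathbb R^d}\ \mathbb E\big(\hat y(x)-x^Tw_*\big)^2 .$$

Let $\alpha=1/(\kappa\gamma)\in(0,1]$ be the limiting fraction of labeled samples. Let $\nu_\gamma$ be the probability measure with density $1/(2\gamma)$ on $[\,|1-\gamma|,\,1+\gamma\,]$ and its remaining mass at $0$. Define $\eta_*>0$ by

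$$\int\frac{\eta_*}{\alpha(\sigma^2+e_au)+(1-\alpha)\eta_*}\,\nu_\gamma(du)=1. \tag{4}$$

The left side increases strictly from $0$ to $1/(1-\alpha)$ as a function of $\eta_*$, so the solution is unique.

**Theorem 3.**

1. *Under Assumptions 2,*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\mathcal E_n(L)=\lim_{n\to\infty}\mathcal E_n(\infty)=\eta_*-\sigma^2 .$$
*For $m=0$ this value is $e_*$ from (2).*

2. *Let $m=0$ and replace the Gaussian inputs by any admissible ones. Let $\hat w$ be the nested average for the labels $y_i-x_i^Tw_0$, with $V_i$ spanned by the first $\lfloor s_in\rfloor$ coordinate vectors. Then $\|R^{1/2}(w_0+\hat w-w_*)\|^2$ converges in probability to a limit that does not depend on the input distribution. This limit tends to $e_*$ as $q\to\infty$.*

**Remark 2.** For scalar $R$ and $\sigma^2<e_a$, GAH (Remark 7) optimize (1) over $\kappa$ and obtain the error $\sigma(2\sqrt{e_a}-\sigma)$. For unknown $R$,

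$$\inf_{\kappa>1}e_*=\frac{2e_a}{\log(1+2e_a/\sigma^2)}-\sigma^2,$$

which vanishes only logarithmically as $\sigma\to0$. On the other hand, $e_*<e_a$ for all parameters. The harm that SGD does when $\sigma^2\ge e_a$ can therefore be turned into a strict gain, simultaneously for all covariances.

**Remark 3.** As $\gamma\to\infty$, equation (4) for $e=\eta_*-\sigma^2$ becomes $1/e=1/e_a+1/(\kappa(\sigma^2+e))$. This is the risk of optimal ridge regression with known $R$. For fixed $\gamma$ and $\kappa\to\infty$, expanding (4) in $\alpha$ gives

$$e_a-e\ \sim\ \frac{e_a^2}{\kappa(e_a+\sigma^2)}\cdot\begin{cases}\gamma/3,&\gamma\le1,\\[2pt] 1-\frac1\gamma+\frac1{3\gamma^2},&\gamma\ge1.\end{cases}$$

Recovering a constant share of the known-covariance gain thus takes order $d$ inputs, and $d$ inputs recover one third of it.

**Remark 4.** GAH take $R$ diagonal, which costs nothing because SGD commutes with rotations. For every rule with this property, our lower bound also holds over diagonal matrices. For general rules it uses the fact that the eigenvectors are unknown.

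### 4.2 Classification

#### 4.2.1 Problem setting

We place the origin midway between the class means. As in regression, the part of the signal missed by the pretrained model is white.

**Assumptions 3.**

1. The samples are i.i.d., with $y$ uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,R)$.
2. Given $w_0\neq0$, put $u=R^{1/2}w_0/\|R^{1/2}w_0\|$. Then $R^{-1/2}\mu=au+\xi$, where $\xi\sim\mathcal N(0,\frac bd(I-uu^T))$ and $a\ge0$, $b>0$ are fixed.

The pretrained classifier has error $Q(a)$, and the oracle classifier has limiting error $Q(\sqrt{a^2+b})$. For scalar $R$ this corresponds to Corollary 2 of GAH, with $\rho=2(a^2+b)$. For other $R$ the models differ: their means are generic in the original coordinates, while ours are generic after whitening.

#### 4.2.2 Analysis of the Classification Error

Let $\mathcal C_n(L)$ be the infimum over all rules of the supremum, over $R\in\mathcal R_L$ and $w_0\ne0$, of the probability of misclassifying a test point.

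**Theorem 4.** *Under Assumptions 3,*

$$\lim_{L\to\infty}\liminf_{n\to\infty}\mathcal C_n(L)=\lim_{n\to\infty}\mathcal C_n(\infty)=Q(\sqrt{S_*}),\qquad S_*=a^2+\frac{b^2}{3\kappa\,\big(\kappa(1+a^2)+b\big)} .$$

*As $q\to\infty$, this error is attained by $\operatorname{sign}(x^T\hat w)$, where $\hat w$ is a nested average with $V_0=\operatorname{span}(w_0)$.*

**Remark 5.** The fit $\hat w_0$ is exactly the renormalization step of GAH. When $\rho<1$ and $\kappa$ is large, they find that running SGD after this step increases the error. Since $S_*>a^2$, the nested average still gives a strict improvement in that regime. For comparison, if $R$ is known, the posterior mean of $\mu$ yields $a^2+b^2/(\kappa+b)$ in place of $S_*$.

## 5 Numerical illustration

The table evaluates (1) and (2) at $e_a=1$ and $\sigma=0.15$, one of the settings plotted by GAH. The entries are values of the formulas, not simulations.

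| $\kappa$ | 1.25 | 2 | 5 | 10 |
|---|---|---|---|---|
| SGD, scalar covariance | 0.2900 | 0.5225 | 0.8056 | 0.9025 |
| Best rule, unknown covariance | 0.7383 | 0.9125 | 0.9868 | 0.9967 |

## 6 Conclusion and future work

We determined how much fine-tuning can improve a pretrained linear model with a white error when nothing is known about the target covariance. In both regression and classification the gain is of order $(n/d)^2$, with an explicit constant, and an average of partially frozen fits attains it.

The bound $L$ in our construction is independent of the dimension but large, and we have not optimized it. Theorem 4 covers Gaussian classes with a common covariance. Unequal class covariances, and a linear predictor attaining (4) with unlabeled data, are left open.

## A Proof of Theorem 1

We use the following bounds (Davidson and Szarek, 2001). If $A$ is an $N\times k$ standard Gaussian matrix with $k\le N$, then

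$$\mathbb E\|A\|\le\sqrt N+\sqrt k,\qquad \mathbb P\big(s_{\min}(A)\le\sqrt N-\sqrt k-t\big)\le e^{-t^2/2}. \tag{5}$$

Consider a matrix of size at most $d\times d$ with independent centered Gaussian entries of variance at most $\tau$. Adding independent Gaussians to raise all variances to $\tau$ can only increase its expected norm, by Jensen's inequality. By (5) and Gaussian concentration, its norm is at most $3\sqrt{\tau d}$ w.h.p.

In particular $\|\beta\|\le3K^{J/2}$ w.h.p. Since $\beta^J=0$, we have $B^{-1}=\sum_{i<J}\beta^i$. Hence $\|B\|$ and $\|B^{-1}\|$ are bounded in terms of $J$ and $K$, which gives $R\in\mathcal R_L$.

The claim about $G_0=I$ is trivial, so let $p\ge1$. The entries of $\beta_{[k_p]}$ have variance at most $\tau_{p-1}$, so $\|B_{[k_p]}\|^2\le16K^{p-1}$ w.h.p. Put $W=XB=Z+y\theta^T$. Because $B$ is upper triangular, $W_{\le k}=X_{\le k}B_{[k]}$. Thus $W_{\le k}$ and $X_{\le k}$ have the same column space, and

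$$\tau_pX_{\le k_p}X_{\le k_p}^T\succeq\frac K{16d}W_{\le k_p}W_{\le k_p}^T\succeq\frac K{16d}\,s_{\min}(W_{\le k'_p})^2\,P_{k'_p}.$$

Projecting $W_{\le k_p'}$ onto $y^\perp$ leaves an $(N-1)\times k'_p$ standard Gaussian matrix. By (5), $s_{\min}(W_{\le k'_p})\ge\sqrt N/(3J)$ w.h.p. With our choice of $K$, the right side above is then at least $JP_{k'_p}$ for large $d$. Therefore

$$G_p\preceq(I+JP_{k'_p})^{-1}\preceq P_{k'_p}^\perp+J^{-1}I.\qquad\blacksquare$$

## B Proof of Theorem 2

Write $\Phi(w,w')=\mathbb E_{x,y}[(y-x^Tw)(y-x^Tw')]$.

**Lemma 1.** *For $i\le j$,*

$$\frac{r_i^Tr_j}n=(1-s_i)(1-s_j)\,\Phi(\hat w_i,\hat w_j)+o_{\mathbb P}(1),\qquad \frac{\|r_j\|^2}n=(1-s_j)v(s_j)+o_{\mathbb P}(1).$$

*Proof.* Least squares commutes with linear changes of variables. We may therefore assume that $R=I$ and that each $V_i$ is spanned by initial coordinate vectors.

We use the theorem of Bai and Zhou (2008). Suppose that $A\in\mathbb R^{n\times k}$ has i.i.d. isotropic rows satisfying the variance condition of Definition 1, and that $k/n\to s\in(0,1)$. Then the spectral distribution of $A^TA/n$ converges to the Marchenko–Pastur law $\mathrm{MP}_s$. This law is supported away from $0$, and $\int u^{-1}d\mathrm{MP}_s=1/(1-s)$. For $V_0$ the law of large numbers takes its place, with $\mathrm{MP}_0=\delta_1$.

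*Step 1: the smallest eigenvalue.* Let $A$ be the data matrix restricted to $V_{q-1}$. We claim that

$$\Lambda:=n/\lambda_{\min}(A^TA)=O_{\mathbb P}(1).$$

Sharper bounds are known (Yaskov, 2016), but a short argument suffices.

Split the rows into groups of sizes $n_1=\lfloor(1-\frac1{2q})n\rfloor$ and $n_2=n-n_1$. Let $E$ be the span of the eigenvectors of the first group's Gram matrix with eigenvalue below $c_1n$. For a small constant $c_1>0$, the theorem above gives $\dim E=o_{\mathbb P}(n)$.

Let $\varphi(u)$ be the average of $|x_l^Tu|$ over the second group. The fourth-moment bound and Hölder's inequality give $c_2\|u\|\le\mathbb E\varphi(u)\le\|u\|$ for some $c_2>0$. For a subspace $E'$ independent of that group, symmetrization and contraction give, conditionally on $E'$,

$$\mathbb E\sup_{u\in E',\,\|u\|\le1}|\varphi(u)-\mathbb E\varphi(u)|\le4\sqrt{\dim E'/n_2}.$$

Hence $\varphi(u)\ge c_2\|u\|/2$ on $E$ w.h.p., and $\varphi(u)\le C'\|u\|$ on $V_{q-1}$ with $C'=O_{\mathbb P}(1)$. Decompose $u=u_1+u_2$ with $u_1\in E$ and $u_2\perp E$. Then

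$$\|u_2\|\le\frac{\|Au\|}{\sqrt{c_1n}},\qquad \frac{c_2}2\|u_1\|\le\varphi(u)+\varphi(u_2)\le\frac{\|Au\|}{\sqrt{n_2}}+C'\|u_2\|.$$

This proves the claim. The same bound holds on the smaller subspaces.

*Step 2: ridge fits.* Fix $\lambda>0$. Let $w$ minimize $\sum_l(y_l-x_l^Tw)^2+\lambda n\|w\|^2$ over $V_i$, and let $r$ be its residual vector. Let $a_l$ be the projection of $x_l$ onto $V_i$, and put $S=\sum_la_la_l^T$. A superscript $(l)$ means that sample $l$ is deleted. Define

$$\varrho_l=y_l-x_l^Tw^{(l)},\qquad h_l=a_l^T(S^{(l)}+\lambda nI)^{-1}a_l .$$

Since $\lambda n\|w\|^2\le\sum_ly_l^2$, the variables $\|w\|$, $\|w^{(l)}\|$ and $\varrho_l$ are bounded in $L^4$. The Sherman–Morrison formula gives

$$r(l)=\frac{\varrho_l}{1+h_l},\qquad w-w^{(l)}=r(l)\,(S^{(l)}+\lambda nI)^{-1}a_l,\qquad \|w-w^{(l)}\|^2\le\frac{\varrho_l^2}{\lambda n}.$$

Deleting a sample thus moves the fit by $O(n^{-1/2})$ in $L^4$, and the same holds for a second deletion. By admissibility and the Marchenko–Pastur limit, $h_l$ converges in probability to $h(s_i,\lambda)$, where $h(s,\lambda)=s\int(u+\lambda)^{-1}d\mathrm{MP}_s$.

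Use primes for the corresponding objects over $V_j$, and set $\zeta_l=\varrho_l\varrho_l'-\Phi(w^{(l)},w'^{(l)})$. These variables are bounded in $L^2$. Let $\tilde\zeta_1$ be $\zeta_1$ computed with sample 2 also deleted. Then $\|\zeta_1-\tilde\zeta_1\|_{L^2}=O(n^{-1/2})$. Also $\mathbb E\tilde\zeta_1\zeta_2=0$, because $\zeta_2$ has mean zero given all samples other than the second. By exchangeability, $n^{-1}\sum_l\zeta_l\to0$ in $L^2$. Consequently

$$\frac{r^Tr'}n=\frac{\Phi(w,w')}{(1+h(s_i,\lambda))(1+h(s_j,\lambda))}+o_{\mathbb P}(1). \tag{6}$$

*Step 3: removing the ridge.* Let $\mathbf y$ be the label vector. By Step 1, $\|\hat w_i\|^2\le\Lambda\|\mathbf y\|^2/n=O_{\mathbb P}(1)$, and

$$\|w-\hat w_i\|\le\lambda\Lambda\|\hat w_i\|,\qquad \|r-r_i\|\le\lambda\Lambda\|\mathbf y\|.$$

Moreover, $1+h(s,\lambda)\to1/(1-s)$ as $\lambda\to0$. Letting $n\to\infty$ and then $\lambda\to0$ in (6) proves the first assertion.

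For the second, repeat the argument with $w$ replaced by the population minimizer $w^\circ$ over $V_j$, and with $h_l=0$. The population and empirical normal equations give $\Phi(w^\circ,\hat w_j)=\Phi(w^\circ,w^\circ)\to v(s_j)$ and $(\mathbf y-Xw^\circ)^Tr_j=\|r_j\|^2$. $\blacksquare$

*Proof of Theorem 2.* Write $v_i=v(s_i)$. The subspaces are nested, so $r_i^Tr_j=\|r_j\|^2$ for $i\le j$. By Lemma 1, both $\hat F_{ij}$ and $\Phi(\hat w_i,\hat w_j)$ converge in probability to the symmetric matrix with entries

$$F_{ij}=\frac{v_j}{1-s_i}\qquad(i\le j).$$

Put $f=1/v$, $f_i=f(s_i)$ and $t_i=f_i/(1-s_i)$, with $f_{-1}=t_{-1}=0$. The $t_i$ are strictly increasing, and $F_{ij}=v_iv_jt_{\min(i,j)}$. In the variables $g_l=\sum_{i\ge l}\pi_iv_i$,

$$\pi^TF\pi=\sum_lg_l^2(t_l-t_{l-1}),\qquad\sum_i\pi_i=\sum_lg_l(f_l-f_{l-1}).$$

Thus $F\succ0$, the weights $\hat\pi$ converge, and the test error converges to $H_q=\min_{\sum\pi_i=1}\pi^TF\pi$. By the Cauchy–Schwarz inequality and its equality case,

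$$\frac1{H_q}=\sum_{l=0}^{q-1}\frac{(f_l-f_{l-1})^2}{t_l-t_{l-1}}=f_0+\frac1q\sum_{l=1}^{q-1}\frac{(1-s_l)(1-s_{l-1})\,\dot f_l^2}{f_l+(1-s_l)\dot f_l},$$

where $\dot f_l=q(f_l-f_{l-1})$. The last sum is a Riemann sum, so

$$\lim_{q\to\infty}\frac1{H_q}=f(0)+\int_0^1\frac{(1-s)^2f'^2}{f+(1-s)f'}\,ds. \tag{7}$$

The integrand equals $((1-s)f)'+1/(v-(1-s)v')$. The first term integrates to $-f(0)$, which proves (3). $\blacksquare$

## C Proof of Theorem 3

### C.1 What the nested column spaces reveal

Given $R$, choose an upper triangular $B$ with $R^{-1}=BB^T$. Stack $N$ inputs as the rows of $X$, where $N/d\to\gamma$. Then $Z=XB$ is standard Gaussian, and $X$ and $Z$ define the same projections $P_j$.

Attach a label to every row, observed or not, and let $Y$ be the label vector minus $Xw_0$. The matrix $B^{-1}R^{-1/2}$ is orthogonal. After rotating $\xi$ we may therefore write

$$w_*-w_0=B\xi,\qquad Y=Z\xi+\varepsilon .$$

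Apply Gram–Schmidt to the columns of $Z$. By Bartlett's decomposition, the resulting frame is independent of the triangular coefficient matrix. That matrix has independent entries, which are $\mathcal N(0,1)$ above the diagonal and $\chi_{N-j+1}$ in position $(j,j)$. Hence

$$\Gamma_*:=\mathbb E[YY^T\mid P_1,\dots,P_d]=\sigma^2I+\frac{e_a}d\sum_{j=1}^d\Big[(N-j+1)(P_j-P_{j-1})+P_{j-1}\Big]. \tag{8}$$

The eigenvalues of $\Gamma_*$ are $\sigma^2+e_a(N+d-2j+1)/d$ for $j\le\min(N,d)$, and $\sigma^2$ for the remaining indices. Their limiting distribution $\bar\nu$ is the law of $\sigma^2+e_au$ with $u\sim\nu_\gamma$. The law of $\Gamma_*$ is orthogonally invariant.

For $\Gamma\succ0$, define

$$\eta_k(\Gamma)=\min\{c^T\Gamma c:\ c_k=1,\ c_i=0\text{ for }i>k\}=1/\big((\Gamma_{[k]})^{-1}\big)_{kk}.$$

Note that $\prod_k\eta_k(\Gamma)=\det\Gamma$.

**Lemma 2.** *If $k\le N$ and $k/N\to\alpha$, then $\mathbb E\,\eta_k(\Gamma_*)\to\eta_*$ and $\mathbb E[1/\eta_k(\Gamma_*)]\to1/\eta_*$.*

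*Proof.* Since $\sigma^2\le\eta_k(\Gamma_*)=O(1)$, it suffices to prove convergence in probability. We use the fact that a diagonal entry of an orthogonally invariant random matrix of norm $O_{\mathbb P}(1)$ differs from its normalized trace by $o_{\mathbb P}(1)$.

Suppose that $\alpha=1$. By interlacing, $(\Gamma_*)_{[k]}$ also has limiting spectrum $\bar\nu$. Hence $1/\eta_k\to\int t^{-1}\bar\nu(dt)$, which is (4).

Suppose that $\alpha<1$. Write $\Gamma_*=ODO^T$, with $D$ diagonal and $O$ Haar distributed. Generate the first $k$ rows of $O$ by Gram–Schmidt from the columns of an $N\times k$ standard Gaussian matrix $A$. The definition of $\eta_k$ gives

$$1/\eta_k=\operatorname{dist}\big(A^k,\operatorname{span}A_{\le k-1}\big)^2\,\big((A^TDA)^{-1}\big)_{kk}.$$

The first factor is $\chi^2_{N-k+1}$. By Silverstein and Bai (1995), the spectral distribution of $A^TDA/k$ converges to a law whose Stieltjes transform $\mathsf m(z)$ satisfies

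$$z=-\frac1{\mathsf m}+\frac1\alpha\int\frac{t\,\bar\nu(dt)}{1+t\mathsf m}\qquad(z<0).$$

By (5), the spectrum is bounded away from $0$ w.h.p., so we may let $z\uparrow0$. It follows that $k((A^TDA)^{-1})_{kk}\to\mathsf m_0$, where $\int(1+t\mathsf m_0)^{-1}\bar\nu(dt)=1-\alpha$. Thus $\eta_k\to\alpha/((1-\alpha)\mathsf m_0)$, and substitution shows that this number solves (4). $\blacksquare$

### C.2 Upper bounds

Take $N=n+m+1$. Put the labeled inputs first and the test input $x$ in row $n+1$. The learner can compute $\Gamma_*$ from (8), and hence the vector $c$ attaining $\eta_{n+1}(\Gamma_*)$. Consider the rule

$$\hat y(x)=x^Tw_0-\sum_{i\le n}c_iY_i.$$

For every $R$ and $w_*$, its error is $\mathbb E(c^TY)^2-\sigma^2=\mathbb E\,\eta_{n+1}(\Gamma_*)-\sigma^2$. Lemma 2 gives $\limsup_n\mathcal E_n(\infty)\le\eta_*-\sigma^2$.

For $m=0$ we have $\alpha=1$, and (4) reads

$$\frac1{\eta_*}=\frac\kappa2\int_{1-1/\kappa}^{1+1/\kappa}\frac{du}{\sigma^2+e_au}.$$

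This yields (2).

For part 2, condition on $\xi$. The best population error over $V_i$ is $\sigma^2+\operatorname{dist}(\xi,R^{1/2}V_i)^2$, where $\xi$ is as in Assumptions 2. By chi-square tail bounds, Assumptions 1 hold almost surely with $v(s)=\sigma^2+e_a(1-s/\kappa)$. Since

$$v(s)-(1-s)v'(s)=\sigma^2+e_a\big(1+(1-2s)/\kappa\big),$$

the limit (3) equals $e_*+\sigma^2$. Subtracting the noise variance proves part 2.

### C.3 Lower bound

Let $\ell=\lceil\sqrt n\rceil$ and $N=n+\ell+m$. Fix $J$ and draw $B$ as in Theorem 1, with $\theta=0$. Independently draw $w_*\sim\mathcal N(0,TI)$, where $T\ge\mathbb E\|B\xi\|^2$. Let $\mathcal G$ be the event $R\in\mathcal R_L$. Below, $C$ denotes constants that do not depend on $J$ or $n$, and $n$ is large given $J$.

*Step 1: the posterior.* For $j$ in block $p$, let $\beta_j\in\mathbb R^{k_p}$ be the random part of column $j$ of $\beta$. Then

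$$X^j=X_{\le k_p}\beta_j+Z^j.$$

Since $\det B=1$, the joint density of $(\beta,X)$ is the product over $j$ of the prior density of $\beta_j$ and the standard Gaussian density at $X^j-X_{\le k_p}\beta_j$. Given $X$, the columns $Z^j$ are therefore independent Gaussians, with means $M^j=G_pX^j$ and covariances $C_j=I-G_p$. Thus

$$\Gamma:=\mathbb E[YY^T\mid X]=\sigma^2I+\frac{e_a}d\Big(MM^T+\sum_jC_j\Big).$$

*Step 2: $\Gamma$ is close to $\Gamma_*$.* We always have $C_j\preceq P_{k_p}\preceq P_{j-1}$. By Theorem 1, $C_j\succeq P_{k'_p}-I/J$ for all $j$ w.h.p. The ranks of $P_{j-1}$ and $P_{k'_p}$ differ by at most $(d+N)/J+1$. Hence, uniformly in $j$,

$$\mathbb E\|P_{j-1}-C_j\|_*=\mathbb E\operatorname{Tr}(P_{j-1}-C_j)\le Cd/J. \tag{9}$$

The vector $U^j=P_{j-1}^\perp Z^j=P_{j-1}^\perp X^j$ is a function of $X$, so $M^j-U^j=P_{j-1}M^j$. Since $Z^j$ is independent of $P_{j-1}$,

$$\mathbb E\|M^j-U^j\|^2=\mathbb E\|P_{j-1}Z^j\|^2-\mathbb E\operatorname{Tr}C_j=\mathbb E\operatorname{Tr}(P_{j-1}-C_j)\le Cd/J .$$

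Both $\mathbb E\|M\|_F^2$ and $\mathbb E\|U\|_F^2$ are at most $Nd$. The Cauchy–Schwarz inequality then gives $\mathbb E\|MM^T-UU^T\|_*\le Cd^2/\sqrt J$.

Finally, $U^j(U^j)^T=\|U^j\|^2(P_j-P_{j-1})$. Here $\|U^j\|^2\sim\chi^2_{N-j+1}$ for $j\le N$, and $U^j=0$ for $j>N$. Replacing these variables by their means costs $O(d^{3/2})$ in expected nuclear norm. Combining this with (8) and (9),

$$\mathbb E\|\Gamma-\Gamma_*\|_*\le Cd/\sqrt J. \tag{10}$$

*Step 3: given $X$, the labels are almost Gaussian.* Given $(X,\xi)$, we have $Y\sim\mathcal N(M\xi,\Omega_\xi)$ with $\Omega_\xi=\sigma^2I+\sum_j\xi_j^2C_j$. Let $\bar\Omega$ be the average of $\Omega_\xi$ over $\xi$. The mixture over $\xi$ of the laws $\mathcal N(M\xi,\bar\Omega)$ is exactly $\mathcal N(0,\Gamma)$.

We apply convexity of relative entropy and bound each Gaussian divergence by its symmetrized version:

$$\begin{aligned}
\mathrm{KL}\big(\mathcal L(Y\mid X)\,\|\,\mathcal N(0,\Gamma)\big)&\le\tfrac12\,\mathbb E_\xi\operatorname{Tr}\big[(\Omega_\xi-\bar\Omega)(\bar\Omega^{-1}-\Omega_\xi^{-1})\big]\\
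&\le\frac{\mathbb E_\xi\|\Omega_\xi-\bar\Omega\|_F^2}{2\sigma^4}=\frac{e_a^2}{\sigma^4d^2}\sum_j\|C_j\|_F^2\le C.
\end{aligned}$$

In terms of differential entropy, $h(Y\mid X)\ge\frac12\mathbb E\log\det(2\pi e\Gamma)-C$.

Now reveal also $\Xi=(w_0,\mathbf 1_{\mathcal G})$. We have $w_0=w_*-B\xi$, with $w_*$ independent of $(B,\xi,X,Y)$. Data processing and the Gaussian channel bound give

$$I(Y;\Xi\mid X)\le I(B\xi;w_0)+\log2\le\frac{\mathbb E\|B\xi\|^2}{2T}+\log 2\le2 .$$

Define

$$\Delta_k=\tfrac12\mathbb E\log\big(2\pi e\,\eta_k(\Gamma)\big)-h(Y_k\mid X,\Xi,Y_1,\dots,Y_{k-1}).$$

Each $\Delta_k$ is nonnegative. Indeed, if $c$ attains $\eta_k(\Gamma)$, the conditional entropy is at most $h(c^TY\mid X)$, and Gaussians maximize entropy for a given second moment. By the chain rule and the bounds above, $\sum_k\Delta_k\le C$. So there is an index $k\in\{n+1,\dots,n+\ell\}$ with $\Delta_k\le C/\ell$.

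*Step 4: conclusion.* Let $\hat y$ be a rule with worst-case error $e$ over $\mathcal R_L$. Run it with the first $n$ rows as labeled data, the last $m$ rows as unlabeled data, and row $k$ as the test input. Put $\hat Y=(\hat y-x_k^Tw_0)\mathbf 1_{\mathcal G}$. This is a possibly randomized function of $(X,\Xi,Y_1,\dots,Y_{k-1})$. Since $Y_k$ is independent of $B$,

$$\mathbb E(Y_k-\hat Y)^2\le e+\sigma^2+(e_a+\sigma^2)\mathbb P(\mathcal G^c)=e+\sigma^2+o(1).$$

On the other hand, the maximum entropy bound and Jensen's inequality give

$$\log\mathbb E(Y_k-\hat Y)^2\ge\mathbb E\log\eta_k(\Gamma)-2\Delta_k\ge-\log\mathbb E[1/\eta_k(\Gamma)]-o(1).$$

The rows are exchangeable, so $\mathbb E[1/\eta_k(\Gamma)]=k^{-1}\mathbb E\operatorname{Tr}(\Gamma_{[k]})^{-1}$. The same identity holds for $\Gamma_*$. Both matrices dominate $\sigma^2I$, so (10) and Lemma 2 yield

$$\mathbb E[1/\eta_k(\Gamma)]\le\mathbb E[1/\eta_k(\Gamma_*)]+\frac{\mathbb E\|\Gamma-\Gamma_*\|_*}{\sigma^4k}\le\frac1{\eta_*}+\frac C{\sqrt J}+o(1).$$

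None of the error terms depends on the rule. Hence, for $L=L(J,\gamma)$,

$$\liminf_n\mathcal E_n(L)\ge\big(1/\eta_*+C/\sqrt J\big)^{-1}-\sigma^2 .$$

The function $\mathcal E_n(L)$ is nondecreasing in $L$. Letting $J\to\infty$ and using Section C.2 completes the proof. $\blacksquare$

## D Proof of Theorem 4

Put $f(s)=1+a^2+bs/\kappa$. Then $f(s)+(1-s)f'(s)=f(1)$, and $S_*=a^2+b^2/(3\kappa^2f(1))$.

### D.1 Upper bound

Condition on $\theta=R^{-1/2}\mu$. Up to a rotation, the whitened input is $(I+\theta\theta^T)^{-1/2}(y\theta+z)$ with $z$ standard Gaussian. It is admissible because $\|\theta\|=O(1)$ almost surely.

The best squared error over $V_i$ is $1/(1+\|\Pi_i\theta\|^2)$, where $\Pi_i$ projects onto $R^{1/2}V_i$. This subspace contains $u$, so Assumptions 1 hold almost surely with $v=1/f$. By (7), $1/H_q\to1+S_*$.

Suppose that $w$ has squared error $H=(1-\mu^Tw)^2+w^TRw<1$. Then $\mu^Tw>0$, and minimizing over rescalings of $w$ gives

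$$H\ge\Big(1+\frac{(\mu^Tw)^2}{w^TRw}\Big)^{-1}.$$

The classification error of $w$ is therefore at most $Q(\sqrt{1/H-1})$.

After whitening and a rotation, the law of the error of the nested average does not depend on $(R,w_0)$. Theorem 2 and bounded convergence, followed by $q\to\infty$, give $\limsup_n\mathcal C_n(\infty)\le Q(\sqrt{S_*})$.

### D.2 Lower bound

Take $w_0=e_1$ and draw $R$ as in Theorem 1, with $\gamma=1/\kappa$. The matrix $B^TR^{1/2}$ is orthogonal. It maps $u$ to $e_1$, because $B^TRe_1=B^{-1}e_1=e_1$. Hence $\theta:=B^T\mu$ is independent of $B$, with $\theta_1=a$ and $\theta_2,\dots,\theta_d$ i.i.d. $\mathcal N(0,b/d)$.

Let $\mathcal D=(X,y)$ be the training data, so that $XB=Z+y\theta^T$. Let $(t,y_0)$ be the test pair. A tilde marks an object computed with the test pair appended as row $0$. We write $t^{(p)}$ for block $p$ of $t$, and similarly for other vectors.

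*Step 1: the predictive law.* As in Section C.3, the joint density factorizes over the columns. For $j$ in block $p$, the relevant model is

$$X^j\mid X_{\le k_p},y,\theta_j\ \sim\ \mathcal N(y\theta_j,\,G_p^{-1}).$$

Given $\mathcal D$, the $\theta_j$ are thus independent Gaussians with variances $\omega_j\le b/d$. Their means are $\hat\theta_1=a$ and

$$\hat\theta_j=\frac{y^TG_pX^j}{d/b+I_p}\quad(j\ge2),\qquad I_p=y^TG_py .$$

Given $(X_{\le k_p},y)$, the $\hat\theta_j$ with $j\ge2$ in block $p$ are i.i.d. centered Gaussians of variance $\frac bd\phi(bI_p/d)$, where $\phi(z)=z/(1+z)$.

Apply the same model to the appended column $\tilde X^j$, whose noise covariance is $\tilde G_p^{-1}$. Put

$$g_p=(\tilde G_p)_{00},\qquad h_p=-\big((\tilde G_p)_{i0}\big)_{1\le i\le n}\big/g_p,\qquad \psi_p=h_p^Ty.$$

Given also $\theta_j$ and $X^j$, the coordinate $t_j$ has mean $h_p^TX^j+(y_0-\psi_p)\theta_j$ and variance $1/g_p$. Now integrate out $\theta_j$. Given $\mathcal D$, $y_0$ and the earlier blocks of $t$, the coordinates of $t^{(p)}$ are independent, and

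$$t_j\sim\mathcal N\big(c_j+y_0\hat\theta_j,\ \ g_p^{-1}+\omega_j(y_0-\psi_p)^2\big),\qquad c_j=h_p^TX^j-\psi_p\hat\theta_j. \tag{11}$$

The quantities $c_j$, $\hat\theta_j$ and $g_p$ are functions of $\mathcal D$ and the earlier blocks of $t$ alone.

The variance in (11) lies between $1/g_p$ and $(1+\delta_p)/g_p$, where

$$\delta_p=\frac bd\,g_p(y_0-\psi_p)^2=\frac b{d\,g_p}\,(\tilde G_p\tilde y)_0^2 .$$

Exchangeability and $\|\tilde G_p\|\le1$ give $\mathbb E(\tilde G_p\tilde y)_0^2\le1$. Also $1/g_p\le1+\tau_p\|t\|^2=O_{\mathbb P}(1)$. Hence $\delta_p=O_{\mathbb P}(1/d)$.

*Step 2: the signal in each block.* We bound $S_p=g_p\|\hat\theta^{(p)}\|^2$. For the first block, $S_0\le a^2+b/J+o_{\mathbb P}(1)$.

For $p\ge1$, put $s_p=\min\{\kappa p/J,\,1-1/J\}$ and let $k/n\to s_p$. We need two limits:

$$(\tilde P_k^\perp)_{00}\xrightarrow{\mathbb P}1-s_p,\qquad \frac{y^TP_k^\perp y}n\xrightarrow{\mathbb P}\frac{1-s_p}{f(s_p)}. \tag{12}$$

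For the first, note that the column spaces of $\tilde X_{\le k}$ and $\tilde Z_{\le k}$ are hyperplanes in the span of $\tilde Z_{\le k}$ and $\tilde y$. Their projections thus differ by at most $2$ in nuclear norm. By exchangeability, the $(0,0)$ entries differ by at most $2/(n+1)$ in $L^1$. The column space of $\tilde Z_{\le k}$ is uniformly distributed, so the limit follows.

For the second, rotate $\mathbb R^n$ so that $y=\sqrt n\,e_1$. The first row of $(XB)_{\le k}$ becomes a vector $w$ with $\|w\|^2/n\to s_p+f(s_p)-1$. The other rows form an independent $(n-1)\times k$ standard Gaussian matrix $A$. Then

$$\frac{y^TP_k^\perp y}n=\frac1{1+w^T(A^TA)^{-1}w},\qquad w^T(A^TA)^{-1}w\overset{d}{=}\frac{\|w\|^2}{\chi^2_{n-k}},$$

which proves (12).

Apply Theorem 1 with $N=n$ to bound $I_p$, and with $N=n+1$ to bound $g_p$. By (12), w.h.p. $S_p\le\bar S_p$ for all $p$, where $\bar S_0=a^2+b/J+J^{-2}$ and

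$$\bar S_p=\frac bJ\Big(1-s_p+\frac1J\Big)\,\phi\Big(\frac b\kappa\Big[\frac{1-s_p}{f(s_p)}+\frac1J\Big]\Big)+\frac1{J^2}\qquad(p\ge1).$$

The terms with $s_p=1-1/J$ contribute $O(1/J)$ in total. The others form a Riemann sum with mesh $\kappa/J$. As $J\to\infty$,

$$\sum_p\bar S_p\to a^2+\frac b\kappa\int_0^1(1-s)\,\frac{b(1-s)/\kappa}{f(1)}\,ds=S_*. \tag{13}$$

*Step 3: simulating the test point.* Let $T_p=y_0\bar S_p^{1/2}+\epsilon_p$, where the $\epsilon_p$ are fresh standard Gaussians. We build a test point block by block from $\mathcal D$ and $(T_p)$, without using $y_0$ in any other way.

At step $p$, compute $c^{(p)}$, $g_p$ and $S_p$ from $\mathcal D$ and the blocks built so far. If $S_p>\bar S_p$, output zero. Otherwise output

$$c^{(p)}+\bar S_p^{-1/2}\,T_p\,\hat\theta^{(p)}+\mathcal N\Big(0,\ g_p^{-1}I-\hat\theta^{(p)}\hat\theta^{(p)T}/\bar S_p\Big).$$

The covariance is positive semidefinite because $S_p\le\bar S_p$. Given $\mathcal D$, $y_0$ and the earlier blocks, this output has law $\mathcal N(c^{(p)}+y_0\hat\theta^{(p)},g_p^{-1}I)$.

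The relative entropy of the true block law (11) with respect to this law is at most $d\delta_p^2/4$. By Pinsker's inequality, their total variation distance is at most $\sqrt d\,\delta_p$. Couple the blocks one at a time. The true and simulated laws of $(\mathcal D,y_0,t)$ then differ in total variation by at most

$$\sum_{p<J}\Big(\mathbb P(S_p>\bar S_p)+\mathbb E\min\{1,\sqrt d\,\delta_p\}\Big)=o(1),$$

where the probabilities and expectations are taken under the true law.

Under the simulated law, $\mathcal D$ is independent of $(y_0,(T_p))$. Every rule is then a randomized test for $y_0$ based on $(T_p)$, so its error is at least $Q\big((\sum_p\bar S_p)^{1/2}\big)$. Since $R\in\mathcal R_L$ w.h.p.,

$$\liminf_n\mathcal C_n(L)\ge Q\Big(\big(\textstyle\sum_p\bar S_p\big)^{1/2}\Big).$$

Letting $J\to\infty$ and using (13) completes the proof. $\blacksquare$
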